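# Toeplitz Covariance Estimation in Nearly Linear Time with Optimal Tail Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldar, Li, Musco and Musco showed that a $d\times d$ Toeplitz covariance matrix $T$ close to rank $k$ can be estimated in spectral norm from $\tilde O(k^3+k^2/\varepsilon^2)$ entries of Gaussian samples. Their algorithm takes exponential time, and they asked whether its tail error has the right form. Musco and Sheth later achieved time $\mathrm{poly}(k,\log d,1/\varepsilon)$.

We give an algorithm that runs in time $\tilde O(k/\varepsilon^2)$. This is optimal up to logarithms, because even adaptive algorithms must read $\Omega(k/\varepsilon^2)$ entries. The algorithm needs only four moments, and its tail terms are smaller by a factor of at least $\sqrt k$.

We also determine the optimal tail error. For every sequence of upper bounds on the eigenvalues of $T$, we find the minimax error when the same $s$ entries are read from each of $n$ samples, up to polylogarithmic factors in the two budgets.

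## 1 Introduction

A stationary signal observed at $d$ equally spaced positions has a Toeplitz covariance matrix. Estimating this matrix is a basic step in array processing and spectrum sensing. In those applications $d$ is large, sensors are expensive, and the covariance often has few large eigenvalues.

Eldar, Li, Musco and Musco [ELMM20] distinguish three costs:

1. **Vector sample complexity (VSC):** the number $n$ of independent samples.
2. **Entry sample complexity (ESC):** the number of coordinates read from one sample.
3. **Total sample complexity (TSC):** the number of entries read altogether.

An algorithm has a *fixed pattern* if it chooses one set of coordinates in advance, possibly at random, and reads that set from every sample. This models a physical sensor array.

We ask two questions. Can an estimator that reads almost the fewest possible entries also run in time nearly linear in that number? And how must its error depend on the small eigenvalues of $T$?

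### 1.1 Our contributions in brief

Let $T_k$ be the best rank-$k$ approximation of $T$. The main low-rank theorem of [ELMM20] gives spectral error $O(\varepsilon\|T\|_2+\Gamma_k)$, where

$$\Gamma_k=\sqrt{\|T-T_k\|_2\operatorname{tr}T+\frac{\operatorname{tr}(T-T_k)\operatorname{tr}T}{k}}.$$

With a fixed pattern and in time $\tilde O(k/\varepsilon^2)$, we obtain

$$\|\hat T-T\|_2\le\varepsilon\|T\|_2+\varepsilon\,\frac{\operatorname{tr}(T-T_k)}{k}+\frac{\|T-T_k\|_F}{\sqrt k}.\tag{1}$$

Each tail term in (1) is at most $\Gamma_k/\sqrt k$, since $\operatorname{tr}(T-T_k)\le\operatorname{tr}T$ and $\|T-T_k\|_F^2\le\|T-T_k\|_2\operatorname{tr}T$. As the tail shrinks, these terms decrease linearly, whereas $\Gamma_k$ decreases like a square root.

| Method | ESC | VSC | Time | Error |
|---|---|---|---|---|
| [ELMM20] | $\tilde O(k^2)$ | $\tilde O(k+\varepsilon^{-2})$ | $\exp(\tilde O(k))$ | spectral, tail $O(\Gamma_k)$ |
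| [MS24] | $\mathrm{poly}(k,\log\frac d\varepsilon)$ | $\tilde O(k^4/\varepsilon^2)$ | $\mathrm{poly}(k,\log d,\frac1\varepsilon)$ | Frobenius, tail $O(\Gamma_k)$ |
| **Theorem 1**, $s=k$ | $\tilde O(k)$ | $\tilde O(1/\varepsilon^2)$ | $\tilde O(k/\varepsilon^2)$ | spectral, as in (1) |
| **Corollary 3** | $\tilde O(k)$ | $\tilde O(k/\varepsilon^2)$ | $\tilde O(k^2/\varepsilon^2)$ | Frobenius, tail $\tilde O(\Gamma_k)$ |

*Table 1. Results for Gaussian samples. Every error also includes a term $O(\varepsilon\|T\|_2)$.*

Bound (1) is one case of a family of bounds. We match the strongest member of the family with a lower bound for every eigenvalue profile.

### 1.2 Comparison to prior work

The best previous running time we know for this problem is that of Musco and Sheth [MS24]. They recover the sample covariance in Frobenius norm with an off-grid sparse Fourier transform. Their paper prints $\|T-T_k\|_F$ in place of $\operatorname{tr}(T-T_k)$, including where it quotes [ELMM20]. We read their bound with the trace, as in the original.

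The work closest in method is by Lawrence, Li, Musco and Musco [LLMM20]. They place a sparse ruler along each random progression queried by a sparse Fourier transform, and we use that idea. Their theorem is for circulant matrices in Frobenius norm, with ESC $\tilde O(\sqrt k)$ and VSC $\tilde O(k/\varepsilon^2)$.

Our comparisons are up to logarithmic factors. We have not optimized these, and they are larger than those in [ELMM20].

## 2 Discussion of Results

**Problem (Covariance estimation).** Let $x\in\mathbb R^d$ have mean zero and Toeplitz covariance $T$. Suppose that, for a known $\kappa\ge1$,

$$\mathbb E\langle v,x\rangle^4\le\kappa\,(v^\top Tv)^2\quad\text{for all }v\in\mathbb R^d.\tag{2}$$

Given access to entries of independent copies of $x$, return a description of a matrix $\hat T$ for which $\|\hat T-T\|_2$ is small with probability at least $1-\delta$.

Gaussians satisfy (2) with $\kappa=3$. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $\tilde O$ hides fixed powers of $\log(d/(\varepsilon\delta))$. Running time counts arithmetic operations and evaluations of elementary functions.

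### 2.1 What is known

When $T$ has rank exactly $k$, Prony's method gives TSC $\tilde O(k/\varepsilon^2)$, but its guarantee does not allow a tail [ELMM20]. The same paper proves TSC lower bounds of $\Omega(k/\log k)$ for nonadaptive algorithms, and $\Omega(k)$ for adaptive algorithms when a tail is present. Its authors ask for the optimal form of the tail error. They also conjecture that their guarantees extend beyond sub-Gaussian samples.

### 2.2 What is new: algorithms

**Theorem 1 (Fixed pattern).** *Let $1\le s\le k\le\min(s^2,d)$ be integers. There is an algorithm that reads a fixed pattern of $\tilde O(s)$ entries from $n=\tilde O(\kappa/\varepsilon^2)$ samples and runs in time $\tilde O(nk)$. It returns a real symmetric Toeplitz matrix $\hat T$ of rank $\tilde O(k)$ such that, with probability at least $1-\delta$,*

$$\|\hat T-T\|_2\le\varepsilon\left(\|T\|_2+\frac{\operatorname{tr}(T-T_s)}{s}\right)+\frac{\|T-T_k\|_F}{\sqrt k}.$$

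There is no assumption on the rank, conditioning or frequency separation of $T$. The output is a list of $\tilde O(k)$ exponentials and $O(1)$ corner values. It need not be positive semidefinite (PSD). Taking $s=k$ gives (1).

If the pattern may change between samples, the last term disappears, and the time is nearly linear in $ns$ for every entry budget.

**Theorem 2 (Moving pattern).** *Let $3\le s\le d$. There is a nonadaptive algorithm that reads at most $s$ entries from each of $n=\tilde O(\kappa/\varepsilon^2)$ samples and runs in time $\tilde O(ns)$. It returns a symmetric Toeplitz matrix $\hat T$ such that, with probability at least $1-\delta$,*

$$\|\hat T-T\|_2\le\varepsilon\left(\|T\|_2+\frac{\operatorname{tr}(T-T_s)}{s}\right).$$

The rank bound in Theorem 1 also yields a Frobenius guarantee.

**Corollary 3.** *A fixed pattern of size $\tilde O(k)$, with $\tilde O(\kappa k/\varepsilon^2)$ samples and time $\tilde O(\kappa k^2/\varepsilon^2)$, suffices to obtain, with probability at least $1-\delta$,*

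$$\|\hat T-T\|_F\le\varepsilon\left(\|T\|_2+\frac{\operatorname{tr}(T-T_k)}k\right)+\tilde O(1)\,\|T-T_k\|_F.$$

The proof has three steps. First, we cut the sequence of covariances into $O(\log d)$ smooth windows, each with an approximately sparse discrete Fourier transform. Next, we estimate hash buckets of that transform using products of two linear forms in $x$. We bound the variance of a whole bucket at once, which keeps factors of $k$ out of the VSC and uses only four moments. The product structure also lets us compute all buckets by FFT. Finally, we recover the large coefficients and join the windows.

### 2.3 What is new: optimality

For $\lambda_1\ge\dots\ge\lambda_d\ge0$, let $\mathcal T(\lambda)$ be the set of PSD Toeplitz matrices whose $j$th largest eigenvalue is at most $\lambda_j$ for every $j$. Define

$$\mathcal E_\lambda(s,n)=\min\left\{\lambda_1,\ \frac1{\sqrt n}\Big(\lambda_1+\frac1s\sum_{j>s}\lambda_j\Big)+\frac1s\Big(\sum_{j>s^2}\lambda_j^2\Big)^{1/2}\right\}.$$

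**Theorem 4 (Optimal error for every spectrum).** *There are absolute constants $c,C>0$ such that the following hold for Gaussian samples and all $d\ge2$, $1\le s\le d$, $n\ge1$ and $\lambda$.*

1. *A fixed pattern of size $\tilde O(s)$ and $\tilde O(n)$ samples suffice for spectral error at most $\mathcal E_\lambda(s,n)$, with probability at least $0.99$, for each $T\in\mathcal T(\lambda)$. Here $\tilde O$ hides powers of $\log(dn)$.*
2. *Every algorithm using $n$ samples and a fixed pattern of size $s$ has spectral error at least $c\,\mathcal E_\lambda(\lceil Cs\log d\rceil,n)$, with probability at least $1/3$, for some $T\in\mathcal T(\lambda)$.*

The tail therefore enters twice. Its trace beyond index $s$ acts as noise and is averaged away by more samples. Its Frobenius norm beyond index $s^2$ sets a floor that no number of samples removes.

For example, suppose $\lambda$ consists of between $1$ and $s$ ones followed by a noise level $\eta\le1$, and $s^2\le d/2$. Then

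$$\mathcal E_\lambda(s,n)\asymp\min\left\{1,\ \frac{1+\eta d/s}{\sqrt n}+\frac{\eta\sqrt d}{s}\right\}.$$

The running time for (1) is optimal up to logarithms among all algorithms.

**Theorem 5 (Adaptive lower bound).** *Let $2\le k<d$ and $\varepsilon\le1/4$. Suppose an algorithm adaptively reads at most $m$ entries of Gaussian samples. If it achieves spectral error at most $\varepsilon\|T\|_2$ with probability at least $2/3$ for every PSD circulant $T$ of rank at most $k$, then $m=\Omega(k/\varepsilon^2)$.*

### 2.4 Related work

Hashing by random progressions and locating frequencies from phases come from sparse Fourier transforms [GMS05, HIKP12]. Our collision analysis follows CountSketch [CCF02], and our phase decoder follows [Kit95]. The two interleaved progressions we read form a nested array [PV10]. FFT computation of correlations from compressed samples appears in [YFDL19].

Kapralov, Lawrence, Makarov, Musco and Sheth [KLM+23] group the diagonals of a Toeplitz matrix geometrically, and they relate the spectral mass in short arcs to its eigenvalues. Inequality (7) below is a version of their relation without logarithmic losses.

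Hiding a coefficient under Gaussian noise is a standard lower bound technique in sparse recovery [PW11]. For lower bounds on complete rulers near white noise, see [CC26]. Kabanava and Rauhut [KR17] ask about fourth-moment assumptions in the related problem of masked Toeplitz estimation.

### 2.5 Open questions

**Time.** For a fixed pattern with $k\gg s$, our running time exceeds the number of entries read by a factor of about $k/s$. We do not know whether this can be avoided.

**Logarithms.** The sharp logarithmic factors in Theorem 4 remain open.

## 3 Notation and Preliminaries

Coordinates are indexed by $0,\dots,d-1$. For a sequence $(a_\tau)_{|\tau|<d}$, let $\operatorname{Toep}(a)_{ij}=a_{j-i}$. We call $\tau$ a *lag*. Write $T=\operatorname{Toep}(t)$, so that $|t_\tau|\le t_0=\operatorname{tr}T/d\le\|T\|_2$.

Put $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$ and $F(\theta)=(e(j\theta))_{0\le j<d}$. Let $|\theta|_\circ$ be the distance from $\theta$ to the nearest integer.

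### 3.1 Fourier analytic tools

**Vandermonde decomposition** [Cyb82]. Every PSD Toeplitz matrix has the form $T=\int F(\theta)F(\theta)^*\,d\mu(\theta)$ for a finite positive measure $\mu$ on $\mathbb R/\mathbb Z$. For real $T$, this gives $t_\tau=\int e(\tau\theta)\,d\mu(\theta)$.

**Symbol bound.** A Toeplitz matrix is a compression of a convolution operator, so

$$\|\operatorname{Toep}(a)\|_2\le\sup_\theta\Big|\sum_\tau a_\tau e(-\tau\theta)\Big|\le\sum_\tau|a_\tau|.\tag{3}$$

**Large sieve** [MV73]. If the points $\theta_r$ are pairwise $\beta$-separated modulo one and $\tau$ ranges over $N$ consecutive integers, then the matrix $(e(\tau\theta_r))_{\tau,r}$ has squared spectral norm at most $N+1/\beta$.

**Filters.** Fix an integer $L\ge1$ and put $\gamma=4^{-L}$. For an integer $b\ge1$, let $g_b$ be the law of $\sum_{r=1}^L(U_r-U_r')$, where the $2L$ variables are independent and uniform on $\{0,\dots,b-1\}$.

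This law is supported on $|m|\le L(b-1)$. By conditioning on all but one variable, it gives each residue class modulo $P$ mass at most $1/b+1/P$. Its transform is

$$\hat g_b(\theta)=\sum_mg_b(m)e(m\theta)=\left(\frac{\sin\pi b\theta}{b\sin\pi\theta}\right)^{2L}\in[0,1].$$

Since $|\sin\pi\theta|\ge2|\theta|_\circ$ and $g_b$ has variance at most $Lb^2/6$,

$$\hat g_b(\theta)\le\gamma\ \text{ if }|\theta|_\circ\ge1/b,\qquad \hat g_b(\theta)\ge1-4Lb^2\theta^2.\tag{4}$$

### 3.2 Distances between Gaussians

Pinsker's inequality states that $d_{\rm TV}\le\sqrt{d_{\rm KL}/2}$. If $\Sigma\succ0$ and $z=v^\top\Sigma^{-1}v$, then

$$d_{\rm KL}\big(\mathcal N(0,\Sigma+vv^\top),\mathcal N(0,\Sigma)\big)=\tfrac12\big(z-\log(1+z)\big)\le z^2/4.\tag{5}$$

Two Gaussians with covariance $\Sigma$ whose means differ by $v$ are at total variation distance at most $\sqrt z/2$.

### 3.3 Moment and concentration bounds

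Apply (2) to real and imaginary parts, then use the Minkowski and Cauchy–Schwarz inequalities. For complex $v,v'$, this gives

$$\mathbb E\,|v^\top x|^2|v'^\top x|^2\le\kappa\,(v^*Tv)(v'^*Tv').\tag{6}$$

**Matrix Chernoff bound** [Tro12]. Let $X_f$ be independent PSD matrices of order $N$, with $\|X_f\|_2\le R$ and $\sum_f\mathbb EX_f\succeq\mu_0I$. Then $\sum_fX_f\succeq(\mu_0/2)I$ with probability at least $1-N\exp(-\mu_0/(8R))$.

## 4 Covariance Estimation by Hashed Cross-Correlation

We prove Theorems 1 and 2 together. Choose a large integer constant $C_1$ and then a large constant $C_0$. The implied constants in our error estimates depend on neither. Set

$$L=\lceil C_0\log(d/(\varepsilon\delta))\rceil,\qquad n_0=\lceil C_1L^{10}\kappa/\varepsilon^2\rceil.$$

The algorithm has two modes.

- **Fixed mode (Theorem 1).** Let $b=C_1L^6s$, let $q$ be the least power of two with $q\ge k/s$, and let $K=bq$. Set $u=0$.
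- **Moving mode (Theorem 2).** Let $k=\min(d,\lceil4s/\varepsilon\rceil)$, $b=\max(1,\lfloor s/(6L)\rfloor)$, $q=1$ and $K=C_1L^6k$. Draw $u\sim g_K$ afresh for each sample.

In both modes, $C_1L^6k\le K\le2C_1L^6k$, $bq\le K$ and $b\ge s/(12L)$. In fixed mode, $k\le s^2$ also gives $q\le b/2$. We measure errors in terms of

$$V=\|T\|_2+\frac{\operatorname{tr}T}{b},\qquad \Delta=L\sqrt{\frac\kappa{n_0}}\,V+\frac{\|T-T_k\|_F}{\sqrt K}+\gamma d^2\|T\|_2.$$

For a single lag $\tau\ge0$, the *direct estimate* of $t_\tau$ is the median of $L$ averages, each over $n_0$ fresh copies of $x_0x_\tau$. By (6) and the Chebyshev and Hoeffding inequalities, its error is at most $4\sqrt{\kappa/n_0}\,t_0$, except with probability $\exp(-0.3L)$. Direct estimates prove both theorems when $d\le200$, so assume $d>200$.

### 4.1 Windows of lags

Long lags occur in few pairs of coordinates. We therefore use shorter windows as the lag approaches $d$.

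Let $D_j=0.99^jd$, and let $J=O(\log d)$ be the first index with $D_J<100$. For $0\le j<J$, write $D=D_j$ and define window $j$ as follows.

- Its *core* is the set of integers $\tau$ with $|\tau-(d-D)|\le0.02D$.
- Put $w=\lfloor D/(100L)\rfloor+1$. Let $\varphi$ be the convolution of $g_w$ with the indicator of $\{\tau\in\mathbb Z:|\tau-(d-D)|\le0.03D\}$.
- Choose a prime $P\in[D/8,D/4]$. It exists by Bertrand's postulate and is odd.
- Put $\tau_0=\lceil d-1.04D\rceil$ and $W=\{\tau_0,\dots,\tau_0+P-1\}$.
- Let $I$ be the $P$ consecutive integers starting at $\max(0,-\tau_0)$, and let $I'=I+W$.

Testing random integers finds all the primes in time $\tilde O(1)$, except with probability $\delta/2$.

We have $0\le\varphi\le1$, and $\varphi=1$ on the core. The support of $\varphi$ is within $0.04D$ of $d-D$, so it lies in $W$. Since $-0.04D\le\tau_0\le d-D$ and $2P\le D/2$, both $I$ and $I'$ lie in $\{0,\dots,d-1\}$. Finally,

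$$\Big|\sum_\tau\varphi(\tau)e(-\tau\theta)\Big|\le P\hat g_w(\theta),\qquad P/w\le25L.$$

Let $y$ be the $P$-periodic sequence with $y_\tau=\varphi(\tau)t_\tau$ for $\tau\in W$. We will estimate its transform

$$Y_f=\sum_{\tau\in W}y_\tau e(-f\tau/P),\qquad f\in\mathbb Z_P.$$

Note that $\|Y\|_1\le P^2t_0\le d^2\|T\|_2$.

### 4.2 Existence of a sparse approximation

**Lemma 6.** *For each window there is a set $S\subseteq\mathbb Z_P$ with $|S|=O(kL)$ and*

$$\|Y_{\mathbb Z_P\setminus S}\|_2\le O(\|T-T_k\|_F)+\gamma d^2\|T\|_2.$$

*Proof.* Divide the circle into $2d$ half-open arcs of equal length. Let their $\mu$-masses be $m_1\ge\dots\ge m_{2d}$. When $m_r>0$, let $\mu_r$ be the normalized restriction of $\mu$ to the corresponding arc.

Choose at most one point $\theta_r$ from each arc, and let $\tau$ range over at most $d$ consecutive integers. Applying the large sieve to the two families of alternate arcs shows that $(e(\tau\theta_r))$ has squared norm at most $6d$.

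We first prove that

$$d\,m_j\le5\,\lambda_{\lfloor j/180\rfloor+1}(T),\tag{7}$$

where $\lambda_i(\cdot)$ denotes the $i$th largest eigenvalue. Assume $m_j>0$ and put $A=\sum_{r\le j}\int FF^*\,d\mu_r$. Then $T\succeq m_jA$ and $\operatorname{tr}A=jd$. Averaging the large sieve bound gives $\|A\|_2\le6d$.

Two points in the same arc satisfy $|F(\theta)^*F(\theta')|\ge2d/\pi$. Hence $\|A\|_F^2\ge0.4jd^2$. With $h=\lfloor j/180\rfloor$, we also have

$$\|A\|_F^2\le36d^2h+\lambda_{h+1}(A)\,jd\le0.2jd^2+\lambda_{h+1}(A)\,jd.$$

Thus $\lambda_{h+1}(A)\ge d/5$, proving (7). Squaring and summing gives

$$d^2\sum_{j>180k}m_j^2\le4500\,\|T-T_k\|_F^2.$$

Call the first $180k$ arcs heavy and the others light. Split $\mu$, $t$ and $Y$ accordingly. The light part of $t$ is the expectation of $\sum_{j>180k}m_je(\tau\theta_j)$ with $\theta_j\sim\mu_j$. Parseval's identity, Jensen's inequality and the large sieve give

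$$\|Y^{\rm light}\|_2^2\le P\sum_{\tau\in W}|t^{\rm light}_\tau|^2\le6Pd\sum_{j>180k}m_j^2=O(\|T-T_k\|_F^2).$$

Let $S$ contain those $f$ for which $f/P$ is within $1/w$ of a heavy arc. Since $P/w\le25L$, we have $|S|=O(kL)$. For $f\notin S$, the bound on the transform of $\varphi$ and (4) give $|Y_f^{\rm heavy}|\le P\gamma t_0$. The lemma follows. ∎

### 4.3 Measuring all buckets at once

**Separating the window.** The differences $j-i$ with $i\in I$ and $j\in I'$ lie in an interval of fewer than $3P$ integers that contains $W$. Expand $\varphi$ on this interval in a discrete Fourier series of period $3P$, and keep the frequencies with $|p/(3P)|_\circ<1/w$. This gives

$$\tilde\varphi(\tau)=\sum_p\alpha_p\,e\big(p\tau/(3P)\big),$$

with $O(L)$ terms and $|\alpha_p|\le1$. By (4), $|\tilde\varphi-\varphi|\le P\gamma$ on the interval. Each $\alpha_p$ has a closed form: it is a geometric sum times a value of $\hat g_w$.

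**The measurement.** Fix $\sigma\in\mathbb Z_P\setminus\{0\}$ and $a,c\in\mathbb Z_P$. All congruences below are modulo $P$. Let $i_m$ be the element of $I$ congruent to $c+\sigma m$. Let $I'_{m'}$ be the set of at most two elements of $I'$ congruent to $c+a+\sigma(qm'+u)$. For one sample $x$, define

$$Z(\theta)=P\sum_{m,m'}g_b(m)g_b(m')\,e\big(-\theta(qm'-m+u)\big)\sum_{j\in I'_{m'}}\tilde\varphi(j-i_m)\,x_{i_m}x_j.\tag{8}$$

Let $B$ be the least power of two with $B\ge5LK$. Given $\theta_0\in[0,1)$, a *measurement* is the average $\bar Z$ of (8) over $n_0$ fresh samples, evaluated on the grid $\{\theta_0+r/B:0\le r<B\}$.

**Its cost.** Expanding $\tilde\varphi$ gives $Z=P\sum_p\alpha_pA_pA'_p$, where

$$A_p(\theta)=\sum_mg_b(m)\,e(\theta m)\,e\Big(-\frac{pi_m}{3P}\Big)x_{i_m},$$

$$A'_p(\theta)=\sum_{m'}g_b(m')\,e\big(-\theta(qm'+u)\big)\sum_{j\in I'_{m'}}e\Big(\frac{pj}{3P}\Big)x_j.$$

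These are Laurent polynomials in $e(\theta)$ whose exponents lie in intervals of length $O(Lbq)$. For each sample, multiply them by FFT and add the result to a running array of $O(LK)$ coefficients. One final FFT evaluates the average on the grid.

A measurement therefore takes time $\tilde O(n_0bq+K)$. It reads at most $3(2L(b-1)+1)$ entries per sample. In fixed mode, these positions are the same for every sample.

**Its mean.** With $\varphi$ in place of $\tilde\varphi$, the inner sum in (8) has expectation $y_{a+\sigma(qm'-m+u)}$ over $x$. Indeed, exactly one integer $j$ in the required residue class has $j-i_m\in W$, and that integer lies in $I'$. Fourier inversion gives

$$\Big|\mathbb E_{x,u}Z(\theta)-\sum_fY_f\,e(fa/P)\,G(\sigma f/P-\theta)\Big|\le2P^2\gamma t_0\le\Delta.\tag{9}$$

Here $G(\theta)=\hat g_b(\theta)\hat g_b(q\theta)$ in fixed mode, and $G(\theta)=\hat g_b(\theta)^2\hat g_K(\theta)$ in moving mode. In both modes $0\le G\le1$, and

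$$G(\theta)\ge\tfrac12\ \text{ if }|\theta|_\circ\le\tfrac1{2B},\qquad G(\theta)\le\gamma\ \text{ if }|\theta|_\circ\ge\tfrac1K.\tag{10}$$

The first claim holds because (4) gives $G(\theta)\ge1-12LK^2\theta^2$. The second follows directly from (4), except in fixed mode when $1/K\le|\theta|_\circ<1/b$. In that case $q\le b/2$ implies $|q\theta|_\circ=q|\theta|_\circ\ge1/b$, so the second factor is at most $\gamma$.

**Its variance.** The next lemma bounds the energy collected along a random progression.

**Lemma 7.** *Let $I_*$ be $I$ or $I'$, and let $q_*$ be a power of two. Fix complex numbers $\chi_j,z_m$ of modulus one. For $r\in\mathbb Z_P$, let $v_r\in\mathbb C^d$ have entry $\chi_j$ at each $j\in I_*$ with $j\equiv r$, and zeros elsewhere. For independent uniform $\sigma\in\mathbb Z_P\setminus\{0\}$ and $c\in\mathbb Z_P$, put*

$$v=\sum_mg_b(m)\,z_m\,v_{c+\sigma q_*m}.$$

*Then $P\,\mathbb E[v^*Tv]\le7V$.*

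*Proof.* Put $M_{rr'}=v_r^*Tv_{r'}$. Each $v_r$ has at most two nonzero entries, so $M_{rr}\le4t_0$. Since $|I_*|\le2P$, both $\sum_{r,r'}M_{rr'}$ and $\sum_rM_{rr}$ lie in $[0,2P\|T\|_2]$. The average off-diagonal entry of $M$ therefore has modulus at most $2\|T\|_2/(P-1)$.

If $m\not\equiv m'$, then $(c+\sigma q_*m,\,c+\sigma q_*m')$ is uniform over ordered pairs of distinct residues, because $P$ is an odd prime. The pairs with $m\equiv m'$ have total weight at most $1/b+1/P$ under $g_b\otimes g_b$. Hence

$$P\,\mathbb E[v^*Tv]\le\frac{2P}{P-1}\|T\|_2+4Pt_0\Big(\frac1b+\frac1P\Big)\le7\|T\|_2+\frac{4\operatorname{tr}T}b.\qquad∎$$

For $f\in\mathbb Z_P$, let $\theta(f)$ be the grid point nearest to $\sigma f/P$ modulo one. Let $o_f\in[-\frac1{2B},\frac1{2B}]$ be the offset $\sigma f/P-\theta(f)$.

**Lemma 8 (Accuracy of one bucket).** *Let $\sigma,a,c,\theta_0$ be independent and uniform. There is an absolute constant $C_2$ such that, for each $f$, with probability at least $1-1/(10L)$,*

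$$\big|\bar Z(\theta(f))-G(o_f)\,Y_f\,e(fa/P)\big|\le C_2L\Delta.$$

*Proof.* We first bound the sampling error. Given $\sigma$, the offset $o_f$ is uniform on its range. Thus $\sigma,a,c,o_f$ are independent. At $\theta=\theta(f)$, and for $j\in I'_{m'}$,

$$e(\theta m)=e\Big(\frac{f(i_m-c)}P\Big)e(-o_fm),$$

$$e\big(-\theta(qm'+u)\big)=e\Big(-\frac{f(j-c-a)}P\Big)e\big(o_f(qm'+u)\big).$$

Fix $o_f,a,u$. Up to overall factors of modulus one, these identities express $A_p(\theta(f))$ and $A'_p(\theta(f))$ as $v^\top x$, with $v$ as in Lemma 7. For $A_p$, take $q_*=1$ and $\chi_j=e(fj/P-pj/(3P))$. For $A'_p$, take $q_*=q$, conjugate the $\chi_j$, and replace $c$ by $c+a+\sigma u$. This last variable is still uniform and independent of $\sigma$. Consequently,

$$X_p=P\,\mathbb E_x|A_p(\theta(f))|^2\quad\text{and}\quad X'_p=P\,\mathbb E_{x,u}|A'_p(\theta(f))|^2$$

each have expectation at most $7V$ over $\sigma,a,c,\theta_0$.

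The polynomial $A_p$ does not depend on $u$. By Minkowski's inequality and (6),

$$\big(\mathbb E_{x,u}|Z(\theta(f))|^2\big)^{1/2}\le\sqrt\kappa\sum_p\sqrt{X_pX_p'}\le\frac{\sqrt\kappa}2\sum_p(X_p+X_p').$$

Given $\sigma,a,c,\theta_0$, the $n_0$ terms in $\bar Z$ are independent. There are $O(L)$ values of $p$, so

$$\mathbb E\big|\bar Z(\theta(f))-\mathbb E_{x,u}Z(\theta(f))\big|=O\big(L\sqrt{\kappa/n_0}\,V\big)=O(\Delta).\tag{11}$$

Next we bound the contribution of the other frequencies to (9). Say that $f'\ne f$ *collides* with $f$ if $|\sigma(f'-f)/P|_\circ<2/K$. The residue $\sigma(f'-f)$ is uniform and nonzero, so a collision has probability at most $4P/(K(P-1))\le8/K$. Without a collision, (10) gives $G(\sigma f'/P-\theta(f))\le\gamma$.

Take $S$ from Lemma 6. Except with probability $8|S|/K\le1/(20L)$, no element of $S\setminus\{f\}$ collides with $f$. These elements then contribute at most $\gamma\|Y\|_1\le\Delta$.

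For the remaining frequencies, orthogonality of the characters in $a$ gives

$$\mathbb E\Big|\sum_{f'\notin S\cup\{f\}}Y_{f'}e(f'a/P)\,G\big(\sigma f'/P-\theta(f)\big)\Big|^2\le\Big(\frac8K+\gamma^2\Big)\|Y_{\mathbb Z_P\setminus S}\|_2^2=O(\Delta^2).$$

By Markov's inequality, this contribution and the error in (11) total $O(L\Delta)$, except with probability $1/(20L)$. Together with (9), this proves the lemma. ∎

### 4.4 Computing the sparse approximation

**Algorithm 1: Recovery of one window.** Let $r_*=\lfloor\log_2P\rfloor$. Start with an empty list and perform $L$ independent rounds of the following steps.

1. Draw independent uniform $\sigma,a,c,\theta_0$ and take a measurement $\bar Z$.
2. For $r=0,\dots,r_*$, take a measurement $\bar Z_r$ with $a+2^r$ in place of $a$.
3. At each grid point $\theta$ where all these values are nonzero:
   - Put $\omega_r=\frac1{2\pi}\arg(\bar Z_r(\theta)/\bar Z(\theta))$ and $\xi_{r_*}=\omega_{r_*}$.
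   - For $r=r_*-1,\dots,0$, let $\xi_r$ be the solution of $2\xi_r=\xi_{r+1}\pmod1$ nearest to $\omega_r$.
   - Add the integer nearest to $P\xi_0$, modulo $P$, to the list.

For each listed $f$, let $\hat Y_f$ be the median over rounds of $\bar Z(\theta(f))e(-fa/P)/G(o_f)$, taking real and imaginary parts separately. Set $\hat Y_f=0$ for all other $f$.

**Lemma 9.** *Algorithm 1 takes time $\tilde O(n_0bq+K)$ and returns at most $LB$ nonzero coefficients. Except with probability $P\exp(-0.3L)$,*

$$\|\hat Y-Y\|_\infty\le20C_2L\Delta.$$

*Proof.* Each round takes $r_*+2\le L$ measurements and lists at most $B$ frequencies. This gives the time and size bounds.

Call a round *good* for $f$ if all its measurements satisfy the bound of Lemma 8 at $f$. Each $a+2^r$ is uniform, so a round is good with probability at least $0.9$. By Hoeffding's inequality and a union bound, more than half the rounds are good for every $f$, except with the stated probability. Assume this event holds.

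By (10), the estimate from a good round is within $2C_2L\Delta$ of $Y_f$. Every listed $f$ therefore has error at most $3C_2L\Delta$.

It remains to show that $f$ is listed whenever $|Y_f|>20C_2L\Delta$. In a good round, every measurement at $\theta(f)$ then has relative error at most $1/10$. Hence $|\omega_r-2^rf/P|_\circ\le1/30$ for all $r$.

We claim that $|\xi_r-2^rf/P|_\circ\le2^{r-r_*}/30$. This holds for $r=r_*$. If it holds for $r+1$, one of the two choices for $\xi_r$ satisfies it. That choice is within $1/20$ of $\omega_r$. The two choices are $1/2$ apart, so the algorithm selects it. At $r=0$ the error is less than $1/(2P)$, and rounding returns $f$. ∎

### 4.5 Joining the windows

We use a partition of unity made of short exponential sums, which keeps the output rank small. For $1\le j\le J$ and $|\tau|<d$, define

$$H_j(\tau)=\Pr\left[\operatorname{Bin}\big(10^5L,\ 2^{-(d-\tau)/D_j}\big)\ge10^5L/2\right].$$

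This function is increasing in $\tau$. It is a polynomial of degree $O(L)$ in $2^{\tau/D_j}$. Hoeffding's inequality gives $H_j(\tau)\ge1-\gamma$ when $d-\tau\le0.99D_j$, and $H_j(\tau)\le\gamma$ when $d-\tau\ge1.01D_j$. Put

$$\psi_0(\tau)=\frac{1-H_1(\tau)-H_1(-\tau)}2,\qquad\psi_j=H_j-H_{j+1}\ \ (1\le j<J),\qquad\psi_J=H_J.$$

These functions telescope:

$$\sum_{j=0}^J\big(\psi_j(\tau)+\psi_j(-\tau)\big)=1.\tag{12}$$

Define the core of window $J$ to be $\{d-100,\dots,d-1\}$. Each $\psi_j$ has modulus at most one and total variation at most two. The bounds on $H_j$ show that $|\psi_j|\le\gamma$ outside core $j$.

**Algorithm 2: Toeplitz covariance estimation.**

1. For each $j<J$, run Algorithm 1 and set $\hat y^{(j)}_\tau=P^{-1}\sum_f\hat Y_fe(f\tau/P)$.
2. Let $\hat y^{(J)}_\tau$ be the direct estimate of $t_\tau$ on core $J$, and zero elsewhere.
3. Return $\hat T=\operatorname{Toep}(\hat t)$, represented by the formula

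$$\hat t_\tau=\operatorname{Re}\sum_{j=0}^J\Big(\psi_j(\tau)\hat y^{(j)}_\tau+\psi_j(-\tau)\hat y^{(j)}_{-\tau}\Big).$$

**Proof of Theorems 1 and 2.** *Accuracy.* For large $C_0$, Lemma 9 holds in every window and all direct estimates succeed, except with probability $\delta/2$. Assume this event holds.

Fix $j<J$ and consider the error sequence $\psi_j(\tau)(\hat y_\tau^{(j)}-t_\tau)$. On the core we have $t_\tau=y_\tau$. The part of the sequence on the core therefore has transform

$$\frac1P\sum_f(\hat Y_f-Y_f)\,\Psi(\theta-f/P),\qquad\text{where }\Psi(\theta)=\sum_{\tau\in\text{core}}\psi_j(\tau)e(-\tau\theta).$$

Summation by parts gives $|\Psi(\theta)|\le\min(P,2/|\theta|_\circ)$. Thus $P^{-1}\sum_f|\Psi(\theta-f/P)|=O(\log P)$. By (3) and Lemma 9, the core contributes $O(L^2\Delta)$ in spectral norm.

Off the core, every term has modulus at most $\gamma(\|\hat Y-Y\|_\infty+2t_0)$. By (3), these terms contribute $O(L\Delta)$. Window $J$ contributes $O(\sqrt{\kappa/n_0}\,t_0+d\gamma t_0)=O(\Delta)$.

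Reflecting a sequence transposes its matrix, and taking entrywise real parts does not increase the spectral norm. By (12), the total error is $O(L^3\Delta)$. Since $V\le12L(\|T\|_2+\operatorname{tr}T/s)$, our choices of $n_0$, $K$ and $L$ give

$$\|\hat T-T\|_2\le\frac\varepsilon4\Big(\|T\|_2+\frac{\operatorname{tr}T}s\Big)+\frac{\|T-T_k\|_F}{\sqrt k}.$$

The inequality $\operatorname{tr}T/s\le\|T\|_2+\operatorname{tr}(T-T_s)/s$ now gives the bound of Theorem 1.

In moving mode, the last term vanishes if $k=d$. Otherwise it is at most $\operatorname{tr}T/k\le\varepsilon\operatorname{tr}T/(4s)$, because $\|T-T_k\|_F^2\le\lambda_{k+1}(T)\operatorname{tr}T\le(\operatorname{tr}T)^2/k$. This gives the bound of Theorem 2.

*Cost.* There are $O(L^3)$ measurements, so $n=O(L^3n_0)=O(L^{13}\kappa/\varepsilon^2)$.

In fixed mode, the union of all positions read has size $O(L^4b)=O(L^{10}s)$. It is determined before any sample is seen. The time is $\tilde O(n_0K)=\tilde O(nk)$.

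In moving mode, each sample is read in at most $3(2L(b-1)+1)\le s$ positions. The time is $\tilde O(n_0s+s/\varepsilon)=\tilde O(ns)$.

*Output.* Apart from window $J$, the sequence $\hat t$ is a sum of $\tilde O(K)$ terms $\alpha\zeta^\tau$ with $\zeta\in\mathbb C\setminus\{0\}$. These terms can be listed in time $\tilde O(K)$, and each gives a matrix of rank at most one. Window $J$ gives two corner blocks of rank at most $100$ each. Thus $\hat T$ has rank $\tilde O(k)$. ∎

**Proof of Corollary 3.** Let $r=\tilde O(k)$ be the rank bound. By Weyl's inequality, singular value $r+j$ of $T-\hat T$ is at most $\lambda_j(T)$. Therefore

$$\|\hat T-T\|_F^2\le(r+k)\|\hat T-T\|_2^2+\|T-T_k\|_F^2.$$

Apply Theorem 1 with $s=k$ and accuracy $\varepsilon'\le\varepsilon/\sqrt{r+k}$. Since $r$ depends only polylogarithmically on $1/\varepsilon'$, we can take $1/\varepsilon'=\tilde O(\sqrt k/\varepsilon)$. ∎

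## 5 Lower Bounds

Let $\mathcal F=\{1,\dots,\lfloor(d-1)/2\rfloor\}$ and $v_0=\mathbf 1/\sqrt d$. For $f\in\mathcal F$, define

$$(\Pi_f)_{ij}=\frac2d\cos\frac{2\pi f(i-j)}d.$$

These circulant matrices are mutually orthogonal projections of rank two, and $\Pi_fv_0=0$. Their sum is the identity minus $v_0v_0^\top$ and, when $d$ is even, minus the projection onto the alternating sign vector.

### 5.1 Lower bound for fixed patterns

**Proof of Theorem 4.** For the first part, use Theorem 1 with $k=\min(s^2,d)$ and $\varepsilon=1/(2\sqrt n)$. If the minimum defining $\mathcal E_\lambda$ equals $\lambda_1$, return zero instead.

For the second part, let $\Omega$ be the algorithm's pattern and put $s'=\lceil Cs\log d\rceil$. A subscript $\Omega$ denotes restriction to these coordinates. We construct three pairs of possibly random matrices $T^0,T^1$, independent of $\Omega$, with the following properties.

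- The numbers $v_0^\top T^0v_0$ and $v_0^\top T^1v_0$ are deterministic and differ by $h$.
- Each matrix lies in $\mathcal T(\lambda)$ with probability at least $0.98$.
- The two laws of the algorithm's coins and observations are within total variation distance $0.2$.

If a restricted matrix is not PSD, we define the observations to be zero.

For any such pair, the test that compares $v_0^\top\hat Tv_0$ with the midpoint errs with probability at least $0.4$ under one hypothesis. Hence some $T\in\mathcal T(\lambda)$ causes error at least $h/2$ with probability at least $0.38>1/3$. It suffices to produce one pair for each of the three summands in $\mathcal E_\lambda(s',n)$. We skip any summand that is zero.

**The largest eigenvalue.** Take $T^0=(\lambda_1/2)v_0v_0^\top$ and $T^1=(1+\frac1{10\sqrt n})T^0$. Applying (5) on their common one-dimensional range, the divergence for $n$ full samples is at most $1/400$. This gives

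$$h=\frac{\lambda_1}{20\sqrt n}.\tag{13}$$

**A common construction.** For the other two pairs, we choose an index $j>s'$. Include each element of $\mathcal F$ in a set $S$ independently with probability $j/(4d)$. For large $C$, the Chernoff bound gives $|S|\le j/4$ with probability at least $0.99$. Set

$$T^0=\lambda_j\sum_{f\in S}a_f\Pi_f,\qquad T^1=T^0+h\,v_0v_0^\top.$$

Suppose $|S|\le j/4$, all $a_f\in[0,1]$, and $h\le\lambda_1$. Then both matrices have rank at most $j$, all eigenvalues at most $\lambda_1$, and at most one eigenvalue above $\lambda_j$. Both therefore lie in $\mathcal T(\lambda)$.

**The trace of the tail.** Choose $j>s'$ to maximize $j\lambda_j$. Then $\sum_{i>s'}\lambda_i\le(1+\log d)\,j\lambda_j$. Take all $a_f=1$.

We have $\|(\Pi_f)_\Omega\|_2\le2s/d$ and

$$\sum_{f\in\mathcal F}(\Pi_f)_\Omega\succeq(1-2s/d)I\succeq I/2.$$

By the matrix Chernoff bound, $T^0_\Omega\succeq\frac{j\lambda_j}{16d}I$, except with probability $s\exp(-j/(128s))\le0.01$.

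Condition on $S$ and $\Omega$ satisfying this bound. Since $\|(v_0)_\Omega\|_2^2=s/d$, inequality (5) applies with $z\le16hs/(j\lambda_j)$. The divergence for $n$ samples is at most $1/400$ if we take

$$h=\min\left\{\lambda_1,\frac{j\lambda_j}{160s\sqrt n}\right\}\ge c'\min\left\{\lambda_1,\frac{\sum_{i>s'}\lambda_i}{s'\sqrt n}\right\},\tag{14}$$

where $c'>0$ is an absolute constant. Pinsker's inequality and averaging over $S,\Omega$ give total variation distance less than $0.2$.

**The Frobenius norm of the tail.** Choose $j>s'^2$ to maximize $j\lambda_j^2$. Then $\sum_{i>s'^2}\lambda_i^2\le(1+\log d)\,j\lambda_j^2$. Take independent weights $a_f\sim\mathcal N(1/2,\rho^2)$, where $\rho^2=1/(100\log d)$. They all lie in $[0,1]$ with probability at least $0.99$.

A symmetric circulant matrix restricted to $\Omega$ is determined by its entries at the lags

$$\Lambda=\big\{\min(|i-i'|,\,d-|i-i'|):i,i'\in\Omega\big\},\qquad|\Lambda|\le s^2.$$

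Put $c_f=(\cos(2\pi f\tau/d))_{\tau\in\Lambda}$. Given $S$ and $\Omega$, the vector $(t_\tau)_{\tau\in\Lambda}$ is Gaussian under both hypotheses. The means differ by $(h/d)\mathbf1$, and the common covariance is

$$\Sigma=\Big(\frac{2\lambda_j\rho}{d}\Big)^2\sum_{f\in S}c_fc_f^\top.$$

By orthogonality, $\sum_{f=0}^{d-1}c_fc_f^\top$ is diagonal with entries at least $d/2$. Also $c_f=c_{d-f}$ and $\|c_f\|_2^2\le s^2$. Since $d\ge j\ge8s^2$,

$$\sum_{f\in\mathcal F}c_fc_f^\top\succeq(d/4-s^2)I\succeq(d/8)I.$$

The matrix Chernoff bound gives $\sum_{f\in S}c_fc_f^\top\succeq(j/64)I$, except with probability $s^2\exp(-j/(256s^2))\le0.01$. On this event,

$$(h/d)^2\,\mathbf1^\top\Sigma^{-1}\mathbf1\le\frac{16h^2s^2}{\rho^2j\lambda_j^2}.$$

The two lag vectors are thus within total variation distance $0.1$ if we take

$$h=\min\left\{\lambda_1,\frac{\sqrt j\,\lambda_j}{200s\sqrt{\log d}}\right\}\ge c'\min\left\{\lambda_1,\frac1{s'}\Big(\sum_{i>s'^2}\lambda_i^2\Big)^{1/2}\right\}.\tag{15}$$

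The law of the observations depends on the matrix only through this lag vector. The observations are therefore within total variation distance $0.11$, however large $n$ is.

The largest of (13), (14) and (15) is at least a constant times $\mathcal E_\lambda(s',n)$. ∎

### 5.2 Adaptive lower bound in the exactly low-rank case

**Proof of Theorem 5.** Put $r=\lfloor k/2\rfloor$ and $\beta=3\varepsilon$. Define

$$T^0=\sum_{f=1}^r\Pi_f,\qquad T^f=T^0+\beta\Pi_f\quad(1\le f\le r).$$

Let $\mathbb P_f$ be the law of the algorithm's transcript, including its coins, under $T^f$. Since $\beta>\varepsilon+\varepsilon(1+\beta)$, no output is correct for both $T^0$ and $T^f$. Hence $d_{\rm TV}(\mathbb P_0,\mathbb P_f)\ge1/3$, and so $d_{\rm KL}(\mathbb P_0,\mathbb P_f)\ge2/9$.

Choose $U\in\mathbb R^{d\times2r}$ with orthonormal columns such that $\Pi_f=UE_fU^\top$, where $E_f$ projects onto the $f$th pair of coordinates. Sample $\ell$ can be written as $Ug_\ell$. The Gaussian vector $g_\ell$ has covariance $I$ under $T^0$, and $I+\beta E_f$ under $T^f$. We may assume that only samples $1,\dots,m$ are used.

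Let $Q_\ell$ project onto the span of the rows of $U$ queried in sample $\ell$. The transcript determines $Q_\ell$ and $z_\ell=Q_\ell g_\ell$, and $\sum_\ell\operatorname{tr}Q_\ell\le m$.

Each query is determined by the coins and the earlier answers. By the chain rule, the likelihood ratio of a transcript, and the conditional law of $g_\ell$ given it, are the same as if its queries had been fixed in advance. With $M_\ell=Q_\ell E_fQ_\ell$, this gives

$$\begin{aligned}\log\frac{d\mathbb P_0}{d\mathbb P_f}&=\frac12\sum_\ell\Big(\log\det(I+\beta M_\ell)-z_\ell^\top\big(I-(I+\beta M_\ell)^{-1}\big)z_\ell\Big)\\&\le\frac12\sum_\ell\Big(\beta\operatorname{tr}(E_fQ_\ell)-\frac\beta{1+\beta}\,z_\ell^\top E_fz_\ell\Big),\end{aligned}$$

where we used $0\preceq M_\ell\preceq I$.

Under $T^0$, the conditional law of $g_\ell$ is $\mathcal N(z_\ell,I-Q_\ell)$. Conditioning on the transcript in the identity $\mathbb E_0[g_\ell^\top E_fg_\ell]=\operatorname{tr}E_f$ shows that $\mathbb E_0[z_\ell^\top E_fz_\ell]=\mathbb E_0\operatorname{tr}(E_fQ_\ell)$. Therefore

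$$d_{\rm KL}(\mathbb P_0,\mathbb P_f)\le\frac{\beta^2}2\sum_\ell\mathbb E_0\operatorname{tr}(E_fQ_\ell).$$

Summing over $f$ and using $\sum_fE_f=I$ gives $2r/9\le\beta^2m/2$. Thus $m\ge4r/(81\varepsilon^2)$. ∎

## Conclusion

A nearly rank-$k$ Toeplitz covariance matrix can be estimated in spectral norm in time $\tilde O(k/\varepsilon^2)$, from samples with bounded fourth moments. Up to logarithms, this is the time any algorithm must spend reading entries. For a fixed array of $s$ sensors, the optimal error is governed by two tails of the spectrum: the trace beyond index $s$ and the Frobenius norm beyond index $s^2$. Moving the sensors between samples removes the second.
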